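# The Sample Size for Checking the Quantum Constraints on a Multinomial

Claude

*Autonomous unpublished manuscript*

**Abstract:** Quantum theory confines the cell probabilities of a multinomial to a convex set. The number of observations needed to check this constraint is determined here, up to an absolute constant, for every measurement given by a 2-design. With $k+1$ detectors, dimension $d$ and tolerance $\delta$, it is $\delta^{-1}(\sqrt k+dr/\log^4r)$, where $r=\min\{d,1/\delta\}$. For the higher dimensional versions of the tetrahedron and Pauli models and small $\delta$, checking the model is therefore cheaper than estimating all the probabilities by a factor of order $\log^4k$, and by no more.

## 1 Introduction

Suppose that $n$ copies of a $d$-level quantum system are sent, one at a time, into an apparatus with $k+1$ detectors. The counts are multinomial$(n,\theta_1,\ldots,\theta_{k+1})$, and quantum theory says that $\theta=(\theta_1,\ldots,\theta_{k+1})$ lies in a convex subset $\Theta$ of the closed simplex $\bar\Theta_k$. A faulty apparatus can produce a $\theta$ outside $\Theta$, so the constraint should be checked before it is used.

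Englert, Evans, Jang, Ng, Nott and Seah (2018) carry out such checks for a qubit using relative belief ratios. For a set $\Theta$ of small or zero volume, they work with a distance from $\Theta$ and a tolerance $\delta$ below which a violation is immaterial. They note that their checks are consistent as $n\to\infty$. The question asked here is how large $n$ must be, as a function of $d$, $k$ and $\delta$, before any check of the quantum constraints can be reliable.

The distance used is squared Euclidean distance, scaled to agree with the chi-squared distance at the uniform distribution:
$$\Delta(\theta)=(k+1)\min_{\theta'\in\Theta}\sum_{i=1}^{k+1}(\theta_i-\theta_i')^2 .$$
A possibly randomized check is called *reliable* if it rejects with probability at most $1/3$ for every $\theta\in\Theta$, and with probability at least $2/3$ whenever $\Delta(\theta)\ge\delta$. Let $N(\delta)$ be the smallest $n$ for which a reliable check exists. There are two benchmarks. Estimating $\theta$ by the relative frequencies gives $N(\delta)=O(k/\delta)$, while checking only that $\theta$ is uniform takes order $\sqrt k/\delta$ observations (compare Paninski (2008)).

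Tests for systematic errors in tomography are studied in Moroder, Kleinmann, Schindler, Monz, Gühne and Blatt (2013) and Langford (2013), but the order of $N(\delta)$ does not seem to have been considered. For convex hypotheses in Gaussian noise, Blanchard, Carpentier and Gutzeit (2018) show that testing an orthant is as hard as estimation up to logarithms. They use the moment matching of Juditsky and Nemirovski (2002), which is also the starting point of the lower bound below. Testing positivity of a matrix from noiseless queries is treated in Needell, Swartworth and Woodruff (2022).

The closest work concerns estimating the spectrum of a state from single-copy measurements. At constant accuracy, Pelecanos, Tan, Tang and Wright (2025) use $O(d^3(\log\log d/\log d)^4)$ copies, and Bakshi, Singh and Tan (2026) reduce this to $O(d^3/\log^4d)$. Unbiased estimates of traces and Chebyshev polynomials are used here as in that work, and as in Wu and Yang (2019) for support size. Those algorithms choose their own measurements and assume that the data come from a state. In model checking the apparatus is given and the existence of a state is what is in doubt. The lower bounds for spectrum estimation in Fanizza, O'Donnell and Wadhwa (2026) and Wang (2026) compare states with states, so they do not bound $N(\delta)$.

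Section 2 describes the models. Section 3 gives the order of $N(\delta)$ and a check that attains it. The proof is in the Appendix.

## 2 Describing the Model

Let $d\ge2$, let $\psi_1,\ldots,\psi_{k+1}$ be unit vectors in $\mathbb C^d$ and put $P_i=\psi_i\psi_i^*$. Write av for the average over the $k+1$ cells. It is assumed throughout that the vectors form a *2-design*, namely, for all matrices $A,B$,
$$\operatorname{av}\big(\operatorname{tr}(AP_i)\operatorname{tr}(BP_i)\big)=\frac{\operatorname{tr}AB+\operatorname{tr}A\operatorname{tr}B}{d(d+1)}.\tag{1}$$
Equivalently, $\operatorname{av}(P_i\otimes P_i)$ is $2/(d(d+1))$ times the projection onto the symmetric tensors. Let $\mathcal S$ be the set of states, that is, the positive semidefinite matrices of trace 1. The model is
$$\Theta=\{\theta:\ \theta_i=d\operatorname{tr}(\rho P_i)/(k+1)\text{ for some }\rho\in\mathcal S\}.$$

**Example 1.** *Tetrahedron and Pauli models.*

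A symmetric informationally complete (SIC) measurement is a 2-design with $k+1=d^2$. A complete set of mutually unbiased bases is a 2-design with $k+1=d(d+1)$, and it exists whenever $d$ is a prime power. See Guţă, Kahn, Kueng and Tropp (2020) for these facts and for the inversion formula used below. When $d=2$ these are the tetrahedron and Pauli models of Englert et al. (2018).

For functions on the cells put $\langle f,g\rangle=\operatorname{av}(\bar fg)$, with norm $\|\cdot\|$. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the Hilbert–Schmidt and operator norms. For Hermitian $A$ let $u_A(i)=d\operatorname{tr}(AP_i)$, and let $\mathcal L$ be the space of these functions. Given any $\theta\in\bar\Theta_k$, put
$$u=(k+1)\theta,\qquad X_i=(d+1)P_i-I,\qquad H=\sum_i\theta_iX_i .$$
Then $H$ is Hermitian with trace 1, but it need not be a state.

**Lemma 1.** *The orthogonal projection of $u$ onto $\mathcal L$ is $u_H$, and*
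$$\Delta(\theta)=\|u-u_H\|^2+\frac d{d+1}\min_{\rho\in\mathcal S}\|H-\rho\|_2^2 .\tag{2}$$
*If $\theta\in\Theta$, then $\|u\|^2\le2$.*

**Proof**: By (1), $\langle u_A,u_B\rangle=\frac d{d+1}(\operatorname{tr}AB+\operatorname{tr}A\operatorname{tr}B)$. Since $P_i=(X_i+I)/(d+1)$, we have $\langle u,u_A\rangle=\frac d{d+1}(\operatorname{tr}AH+\operatorname{tr}A)=\langle u_H,u_A\rangle$. Pythagoras' theorem now gives (2), and $\operatorname{tr}\rho^2\le1$ gives the last claim. ∎

So the model can fail through its linear constraints or through positivity.

## 3 Checking the Model

**Theorem 1.** *There are absolute constants $c,C,\delta_0>0$ such that, for every $d\geq2$, every 2-design and every $0<\delta\le\delta_0$, with $r=\min\{d,1/\delta\}$,*
$$\frac c\delta\Big(\sqrt k+\frac{dr}{\log^4r}\Big)\le N(\delta)\le\frac C\delta\Big(\sqrt k+\frac{dr}{\log^4r}\Big).$$

**Corollary 2.** *For the models of Example 1 and $\delta\le\delta_0$, the order of $N(\delta)$ is*
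$$\frac{k}{\delta\log^4k}\ \text{ when }\delta\le\frac1d,\qquad\text{and}\qquad\frac{\sqrt k}{\delta^2\log^4(1/\delta)}\ \text{ when }\delta\ge\frac1d .$$

A gross violation is thus as easy to detect as a departure from uniformity, while a fine one needs almost as much data as estimating $\theta$. The lower bound applies to a relative belief check, whatever prior is used. With fewer observations, either some $\theta\in\Theta$ yields evidence against the model with probability above $1/3$, or some $\theta$ with $\Delta(\theta)\ge\delta$ fails to do so with probability above $1/3$.

The check is now described for large $r$. With $c_1$ a small absolute constant, put
$$K=\lfloor c_1\log r\rfloor,\qquad\tau=\frac{\sqrt{\delta/r}}{200},\qquad s=2K^2\tau,\qquad\nu=\frac d{s^2}=\frac{10^4\,dr}{\delta K^4}.$$
Here $s=\sqrt{d/\nu}$ is the scale of the noise in an average of $\nu$ of the $X_i$, and $\tau$ is the finer scale on which the eigenvalues of $H$ matter. Let $\mathrm T_K$ be the Chebyshev polynomial of degree $K$ and define
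$$\phi(x)=\int_0^x\Big(\frac{\sin(\pi y/2)}{\pi y/2}\Big)^2dy,$$
$$f(x)=\mathrm T_K\big(1-2\phi(x/s)\big)-1,\qquad h(x)=2^{-K^2}\Big[\Big(1-\phi\Big(\frac x{K^4s}\Big)\Big)^{K^2}-1\Big].$$

Given a sample of Poisson$(\nu)$ size, let $X^{(j)}=X_i$ when the $j$-th observation falls in cell $i$. For a power series $g(x)=\sum_{m\ge1}g_mx^m$ and an orthogonal projection $Q$, put
$$U(g,Q)=\sum_{m\ge1}\frac{g_m}{\nu^m}\sum_{j_1,\ldots,j_m\text{ distinct}}\operatorname{tr}\big(QX^{(j_1)}Q\cdots QX^{(j_m)}Q\big).$$
This is a finite sum and it estimates $\operatorname{tr}g(QHQ)$. The check uses four independent samples of Poisson size. The first has mean size $C\sqrt{k+1}/\delta$ and the others have mean size $\nu$.

(C1) Reject if the unbiased estimate of $\|u\|^2$ exceeds $5/2$, or if that of $\|u-u_H\|^2$ exceeds $\delta/4$.

(C2) Reject if $U(h^2,I)>1/8$.

(C3) Compute $\hat M=\nu^{-2}\sum_{j\ne l}\operatorname{tr}(X^{(j)}X^{(l)})X^{(j)}X^{(l)}$. Let $Q$ project onto its eigenvectors with eigenvalue at most $2d^2K^{-6}$.

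(C4) Reject if $U(f,Q)>\sqrt r/2$. Otherwise accept.

Step (C2) detects a single large negative eigenvalue of $H$, and (C4) detects the combined effect of many small ones. The reason for (C3) is seen in the following example.

**Example 2.** *A state aligned with a detector.*

For a SIC measurement and $\rho=P_1$, the first cell has probability $1/d$. The variance of $\psi_1^*X^{(j)}\psi_1$ is then of order $d$, whereas it is bounded when $\rho=I/d$. Such directions inflate the high order terms of $U(f,I)$. Step (C3) removes them, and it is shown that removing $O(K^{12})$ directions always suffices.

## 4 Conclusions

The sample size needed to check the quantum constraints has been determined, including the logarithms, for all 2-designs, all dimensions and all tolerances below an absolute constant. The check given here establishes the rate, but no attempt has been made to obtain practical constants or a fast computation. Measurements that are not 2-designs, such as the trine, are not covered. It is also not known whether the relative belief check based on the uniform prior attains the rate.

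## Appendix

Lemmas 2–6 are needed for the upper bound and Lemmas 7–8 for the lower bound. The letters $c,C$ denote positive absolute constants that may change from line to line. A term $o(1)$ tends to 0 as $r\to\infty$, uniformly in everything else. Since $\delta_0$ may be taken small, either $r$ is as large as required or $d$ is bounded.

The first lemma is a case of the Fock space identity for Poisson processes (Last and Penrose (2011)).

**Lemma 2.** *Let $F$ be a real entire function of exponential type in $k+1$ variables. Let $i_1,i_2,\ldots$ be independent cells drawn from $\theta$, of which a Poisson$(\nu)$ number is observed. Put*
$$\hat F=\sum_{m\ge0}\frac1{m!\,\nu^m}\sum_{j_1,\ldots,j_m}\partial_{i_{j_1}}\cdots\partial_{i_{j_m}}F(0),$$
*where the inner sum is over distinct observations. Then $E\hat F=F(\theta)$ and*
$$\operatorname{Var}\hat F=\sum_{m\ge1}\frac{E\big(\partial_{i_1}\cdots\partial_{i_m}F(\theta)\big)^2}{m!\,\nu^m}.$$

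**Proof**: For $F_a(\theta)=e^{a\cdot\theta}$ we have $\hat F_a=\prod_j(1+a_{i_j}/\nu)$, so
$$E\hat F_a\hat F_b=F_a(\theta)F_b(\theta)\exp\Big(\sum_i\theta_ia_ib_i/\nu\Big).$$
Expanding the exponential and differentiating at $a=b=0$ proves the lemma for polynomials. In general, Cauchy's estimates bound the $m$-th order derivatives at $\theta$ of all Taylor polynomials of $F$ by $B^{m+1}$, for some $B$ depending on $F$. By dominated convergence, the estimates of these polynomials converge in $L^2$. They equal $\hat F$ once the degree exceeds the sample size. ∎

In particular, for a symmetric kernel $\kappa$ with values in a Euclidean space, $\nu^{-2}\sum_{j\ne l}\kappa(i_j,i_l)$ is unbiased for $E\kappa(i_1,i_2)$ with mean squared error
$$\frac4\nu E\big|E(\kappa(i_1,i_2)\mid i_1)\big|^2+\frac2{\nu^2}E|\kappa(i_1,i_2)|^2.\tag{3}$$

For a bounded random Hermitian matrix $Y$ with independent copy $Y'$, put $M(Y)=E[\operatorname{tr}(YY')YY']$. Let $X$ equal $X_i$ with probability $\theta_i$.

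**Lemma 3.** *If $\|u\|^2\le3$, then*

*(i) $E(\operatorname{tr}BX)^2\le5d\|B\|_\infty\|B\|_2$ for Hermitian $B$,*

*(ii) $\operatorname{tr}M(X)\le9d^2$,*

*(iii) $E\|\hat M-M(X)\|_2^2\le Cd^4(s^2+s^4)$.*

**Proof**: The eigenvalues of $X_i$ are $d,-1,\ldots,-1$. So $|\operatorname{tr}BX_i|\le2d\|B\|_\infty$ and $\|X_i\|_2^2\le5d^2/4$. By (1), $\operatorname{av}(\operatorname{tr}BX_i)^2\le\frac32\|B\|_2^2$. Part (i) now follows from
$$E(\operatorname{tr}BX)^2\le\|u\|\big(\operatorname{av}(\operatorname{tr}BX_i)^4\big)^{1/2}.$$
Since $u_iu_j\le(u_i^2+u_j^2)/2$, we have $E(\operatorname{tr}XX')^2\le\|u\|^2\cdot\frac32\cdot\frac54d^2$, which gives (ii).

For (iii), apply (3) to $\kappa=\operatorname{tr}(XX')(XX'+X'X)/2$. The map $\Sigma B=E[\operatorname{tr}(BX)X]$ is a positive operator on the Hermitian matrices, and $\operatorname{Tr}\Sigma^2\le9d^2$ by (ii). Also $E(\kappa\mid X)=(X\,\Sigma X+\Sigma X\,X)/2$. Hence
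$$E\|E(\kappa\mid X)\|_2^2\le d^2E\|\Sigma X\|_2^2=d^2\operatorname{Tr}\Sigma^3\le27d^5.$$
Finally $E\|\kappa\|_2^2\le Cd^6$ by (ii), and $s^2=d/\nu$. ∎

The next lemma uses only second moments, which is why a 2-design suffices. Bounding a sum indexed by a graph through a product of operator norms is in the spirit of Mingo and Speicher (2012).

**Lemma 4.** *(i) $0\preceq M(QYQ)\preceq QM(Y)Q$ for every orthogonal projection $Q$.*

*(ii) Suppose $\operatorname{tr}M(Y)\le\sigma^2$ and $\|M(Y)\|_\infty\le\eta^6\sigma^2$, where $0<\eta\le1$. Then for $m\ge2$, unitary matrices $U_1,\ldots,U_m$ and independent copies $Y_j$ of $Y$,*
$$E\Big|\sum_{\pi}\operatorname{tr}(U_1Y_{\pi(1)}\cdots U_mY_{\pi(m)})\Big|^2\le2m\,m!\,\sigma^m(1+2m\eta)^m,$$
*where $\pi$ ranges over all permutations of $1,\ldots,m$.*

**Proof**: Consider the array $Z_{abce}=E(Y_{ab}Y_{ce})$. Splitting its four indices into two groups makes it a matrix. If one index labels the rows and the other three label the columns, then $ZZ^*$ is $M(Y)$ or its transpose. Replacing $Y$ by $QYQ$ applies an orthogonal projection to each index, and this gives (i). It also follows that every splitting has operator norm at most $\sigma$, by the Hilbert–Schmidt bound. A splitting into one and three indices has operator norm at most $\eta^3\sigma$.

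Expand the square in (ii). The term for $(\pi,\pi')$ is a contraction of $m$ copies of $Z$ along a graph on $\{1,\ldots,m\}$. The graph is the union of two Hamiltonian cycles, it has no loops, and each edge carries a unitary matrix.

Take the vertices in any order, keeping an array indexed by the edges that join vertices already taken to the others. Each new vertex acts on this array by unitaries and by the splitting of $Z$ into edges to earlier and to later vertices. So the term has modulus at most $\sigma^m\eta^{3q}$, where $q$ is the number of vertices with an odd number of edges to earlier vertices. This proves (ii) for $m=2$.

Let $m\ge3$, and suppose that $p$ undirected edges of the first cycle are absent from the second. Then $2p$ edges belong to just one cycle, and each vertex meets 0, 2 or 4 of them. So at least $p$ vertices meet 2 or 4. The shared edges come in pairs and do not affect parity. In a uniformly random order, such a vertex is counted in $q$ with probability $1/3$ or $2/5$, respectively. Hence some order has $q\ge p/3$, and the term has modulus at most $\sigma^m\eta^p$.

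For fixed $\pi$, the second cycle is obtained by deleting $p$ edges and then ordering and orienting the resulting $p$ paths. This can be done in at most $\binom mp(2m)^p$ ways. Each cycle arises from $2m$ permutations $\pi'$. Summing over $p$ and $\pi$ gives (ii). ∎

**Lemma 5.** *Suppose $\|u\|^2\le3$ and $\|QM(X)Q\|_\infty\le9d^2\eta^6$, where $0<\eta\le1$. Let $g$ be a real entire function of exponential type at most $\Omega$, with $g(0)=0$ and total variation at most $V$ on $\mathbb R$. Put $G=QHQ$ and $z=\sqrt3\,\Omega s$. Then $EU(g,Q)=\operatorname{tr}g(G)$ and*
$$\operatorname{Var}U(g,Q)\le\frac1\nu E\big(\operatorname{tr}g'(G)QXQ\big)^2+V^2\big(e^{3z}+e^{11\eta z^2}-2\big).$$

**Proof**: Apply Lemma 2 to $F(\theta)=\operatorname{tr}g(\sum_i\theta_iQX_iQ)$, for which $\hat F=U(g,Q)$. The term $m=1$ is the first term displayed.

By the Paley–Wiener theorem, an integrable function of exponential type $\Omega$ has Fourier transform supported in $[-\Omega,\Omega]$. So
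$$g'(x)=\int_{-\Omega}^{\Omega}e^{\mathrm i\omega x}a(\omega)\,d\omega,\qquad|a|\le V/2\pi.\tag{4}$$
By Duhamel's formula, the $m$-th derivative of $\operatorname{tr}e^{\mathrm i\omega G}$ in the directions $Y_1,\ldots,Y_m$ is
$$(\mathrm i\omega)^m\int\sum_\pi\operatorname{tr}\big(e^{\mathrm i\omega t_0G}Y_{\pi(1)}e^{\mathrm i\omega t_1G}\cdots Y_{\pi(m)}e^{\mathrm i\omega t_mG}\big)\,dt.$$
The integral is over $t_j\ge0$, $\sum t_j=1$, a set of volume $1/m!$.

Now use Minkowski's inequality and Lemma 4 with $Y=QXQ$ and $\sigma=3d$. For $m\ge2$, the $m$-th term of the variance is at most
$$\frac1{m!\,\nu^m}\Big(\frac{V\Omega^m}{\pi m\,m!}\Big)^2\,2m\,m!\,(3d)^m(1+2m\eta)^m\le V^2\frac{z^{2m}(1+2m\eta)^m}{m!^2}.$$
Since $(1+2m\eta)^m\le2^m+(4e\eta)^mm!$, summing over $m$ completes the proof. ∎

The function $\phi$ is odd, increasing and of exponential type $\pi$, with $\phi'\le1$ and $\phi(\infty)=1$. For $x>0$,
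$$x-x^3/3\le\phi(x)\le x,\qquad1-\phi(x)\le1/(2x).\tag{5}$$
In particular $-2\le f\le0$ on $[0,\infty)$. Note also that either $r=d$, or $r=1/\delta$ and $1/\tau=200r$.

**Lemma 6.** *Let $K$ be large and let $H$ have eigenvalues $\tau t_1,\ldots,\tau t_d$, with all $t_j\ge-K^9$. Put $\Gamma=\operatorname{tr}f(H)$ and $W=\sum_j\min\{1,t_j^2\}$. Then $W\le C(\Gamma_++r)$. If also $\|H-\rho\|_2^2\ge\delta/2$ for all $\rho\in\mathcal S$, then $\Gamma\ge\sqrt r$.*

**Proof**: Let $\Lambda(t)=t^2$ for $t\le1$ and $\Lambda(t)=t$ for $t\ge1$. It is first shown that
$$f(\tau t)\ge-t+\Lambda(t)/30\qquad\text{for }t\ge-K^9.\tag{6}$$
Recall that $\mathrm T_K'(1)=K^2$, that $\mathrm T_K''(1)=K^2(K^2-1)/3$ and that $|\mathrm T_K'''|\le K^6/15$ on $[-1,1]$. All derivatives at 1 are nonnegative. So Taylor's formula gives
$$\mathrm T_K(1-w/K^2)-1\ge-w+w^2/12\qquad\text{for }w\le3.$$
For $-2K^2\le t\le3$ take $w=2K^2\phi(t/(2K^2))$. By (5), $|w-t|\le t^2/(6K^2)$ and $|w|\ge2|t|/3$, which gives (6) on this range. For $t\ge3$ use $f\ge-2$. For $-K^9\le t\le-2K^2$ use $f(\tau t)\ge\mathrm T_K(7/3)-1\ge2^K-1$.

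Since $\sum t_j=1/\tau$, (6) gives $W\le\min\{d,30(\Gamma+1/\tau)\}$. This is the first claim.

For the second, choose $\beta\ge0$ so that the numbers $y_j=\min\{t_j,\beta\}$ sum to 0. The numbers $\tau(t_j-y_j)$ are the eigenvalues of a state with the same eigenvectors as $H$. Hence
$$|y|^2=\sum_jy_j^2\ge\delta/(2\tau^2)=20000\,r.$$

Suppose $\beta\ge3$. Then $f(\tau t_j)+y_j\ge\Lambda(y_j)/30$, by (6) when $t_j\le\beta$ and by $f\ge-2$ otherwise. Also $\Lambda(y_j)\ge y_j^2/|y|$. So $\Gamma\ge|y|/30\ge\sqrt r$.

Suppose $\beta<3$. If $r=1/\delta$, then $y_j^2\le3\Lambda(t_j)$ and (6) give $\Gamma\ge-200r+|y|^2/90\ge r$. If $r=d$, then the negative $t_j$ have sum of squares at least $|y|^2-9d$, so $\Gamma\ge-2d+(|y|^2-9d)/30\ge r$. ∎

The next lemma is a version of the construction in Juditsky and Nemirovski (2002) with the first absolute moments controlled.

**Lemma 7.** *There is $p_0>0$ such that, for every integer $L\ge1$, there are probability measures $\mu_0$ on $[0,L^2]$ and $\mu_1$ on $\{-1\}\cup[0,L^2]$ with the same first $L$ moments, with $\mu_1\{-1\}\ge p_0$ and with $\int|x|\,d\mu_j\le C$ for $j=0,1$.*

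**Proof**: Let $p(x)=(x+1)(2x-1)x\prod_{j=1}^L(1-x/j^2)$. By Lagrange interpolation, the sum of $x^m/p'(x)$ over the zeros of $p$ vanishes for $0\le m\le L$. Directly, $3\le|p'(-1)|\le12$, $|p'(0)|=1$, $|p'(1/2)|\ge1/4$ and
$$|p'(j^2)|=(j^2+1)(2j^2-1)\frac{(L-j)!\,(L+j)!}{2\,L!^2}\ge\frac{j^4}2 .$$
Separate the weights $1/p'(x)$ by sign and normalize the two parts. ∎

For $v\in\mathbb C^d$ put $z_v(i)=\sqrt d\,\psi_i^*v$ and $g_v=|z_v|^2$. By (1), $\operatorname{av}g_v=|v|^2$ and $\operatorname{av}g_v^2\le2|v|^4$. Let $v$ be uniform on the unit sphere of a subspace $\mathcal W$ of dimension $\lfloor d/2\rfloor\ge2$. The moments of the beta distribution give, for any unit vector $x$,
$$E|x^*v|^{2m}\le m!\,(3/d)^m.\tag{7}$$
Write $[Z]_p=(E|Z|^p)^{1/p}$. The logarithmic Sobolev inequality on the sphere implies (Aida and Stroock (1994)) that, for Lipschitz $F$ and $p\ge2$,
$$[F(v)-EF(v)]_p\le C\sqrt{p/d}\;[\,|\nabla F(v)|\,]_p.\tag{8}$$
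The following proof iterates (8), in the manner of the second order concentration of Bobkov, Chistyakov and Götze (2017).

**Lemma 8.** *Let $\chi$ be smooth on $[0,\infty)$, with $0\le\chi'\le1$ and $0\le x\chi''(x)\le C$. Let $S\ge0$ be a function on the cells and let $b>0$. For $v$ as above, put*
$$e_v=\chi(S+bg_v)-E\chi(S+bg_v),\qquad w_v=\chi'(S+bg_v)z_v,\qquad\epsilon^2=E\|w_v\|^2\le1.$$
*If $v'$ is an independent copy of $v$, then $[\langle e_v,e_{v'}\rangle]_m\le Cb^2m\,\epsilon^{1/m}/d$ for all integers $m\ge1$.*

**Proof**: The derivative of $v\mapsto e_v$ is the real linear map $D_vx=2b\operatorname{Re}(\bar w_vz_x)$, which has operator norm at most $3b$. Moreover,
$$\langle D_vx,D_{v'}x'\rangle=2b^2\operatorname{Re}\operatorname{av}\big(\bar w_v\bar w_{v'}z_xz_{x'}+\bar w_vw_{v'}z_x\bar z_{x'}\big).$$
For a complex function $\zeta$ on the cells, (1) and duality give
$$\|d\operatorname{av}(\zeta\psi\psi^{t})\|_2\le\sqrt2\|\zeta\|,\qquad\|d\operatorname{av}(\zeta\psi\psi^*)\|_2\le\|\zeta\|+\sqrt d\,|\operatorname{av}\zeta|.$$
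Therefore
$$\|D_v^*D_{v'}\|_2\le Cb^2\big(\|w_vw_{v'}\|+\sqrt d\,|\langle w_v,w_{v'}\rangle|\big).$$

Fix $v$ and let $E'$ denote expectation over $v'$. By (7), $E'\|w_vw_{v'}\|^2\le3\|w_v\|^2$. The map $v'\mapsto w_{v'}$ is odd. It is also $C$-Lipschitz, because $z\mapsto\chi'(S(i)+b|z|^2)z$ is $C$-Lipschitz for each $i$. So (8) gives $E'|\langle w_v,w_{v'}\rangle|^2\le C\|w_v\|^2/d$, and hence
$$E'\|D_v^*D_{v'}\|_2^2\le Cb^4\|w_v\|^2.$$

The gradient in $v$ of $\Phi=\langle e_v,e_{v'}\rangle$ is $R=D_v^*e_{v'}$, and $E'R=0$. Applying (8) to each coordinate gives $E'|R|^2\le Cb^4\|w_v\|^2/d$. Since $|R|$ is $9b^2$-Lipschitz in $v'$, (8) also gives $(E'|R|^p)^{1/p}\le Cb^2\sqrt{p/d}$.

Finally, $\Phi$ has mean 0 in $v$, so (8) yields $[\Phi]_2\le Cb^2\epsilon/d$ and $[\Phi]_p\le Cb^2p/d$. The lemma follows from $[\Phi]_1\le[\Phi]_2$ and, for $m\ge2$, from $E|\Phi|^m\le[\Phi]_2[\Phi]_{2m-2}^{m-1}$. ∎

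**Proof of Theorem 1, upper bound**: It suffices to use samples of Poisson size, since the total size exceeds 100 times its mean with probability at most $0.01$.

*Step (C1).* Both quantities have the form $\|\Pi u\|^2$ for an orthogonal projection $\Pi$. The kernel $\kappa$ defined by $\langle\kappa(i,\cdot),g\rangle=(\Pi g)(i)$ satisfies $\|\kappa(i,\cdot)\|^2\le k+1$. Also $\max u\le\sqrt{k+1}\,\|u\|$. By (3), with mean sample size $\nu_0$, the estimate has variance at most
$$\frac{4\sqrt{k+1}}{\nu_0}\|u\|\,\|\Pi u\|^2+\frac{2(k+1)}{\nu_0^2}\|u\|^2 .$$
Take $\nu_0=C\sqrt{k+1}/\delta$ and apply Chebyshev's inequality. A given $\theta\in\Theta$ passes with probability at least $0.99$. A given $\theta$ with $\|u\|^2>3$ or $\|u-u_H\|^2\ge\delta/2$ is rejected with probability at least $0.99$.

By (2), it remains to distinguish $H\in\mathcal S$ from $\min_\rho\|H-\rho\|_2^2\ge\delta/2$, assuming $\|u\|^2\le3$. If $d$ is bounded, the average of $C/\delta$ of the $X^{(j)}$ estimates $H$ well enough to do this. So let $r$ be large.

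*Step (C2).* The function $h$ is decreasing, with $|h|\le1$ and $|h'|\le1/(K^2s)$. So $h^2$ has variation at most 2, and its type is at most $2\pi/(K^2s)$. Lemma 5 with $Q=I$ and $\eta=1$, together with Lemma 3, gives
$$\operatorname{Var}U(h^2,I)\le20K^{-4}\operatorname{tr}h^2(H)+o(1).$$
For $x\ge0$ we have $h^2(x)\le4^{-K^2}\min\{1,x/\tau\}$. Hence $\operatorname{tr}h^2(H)\le200r\,4^{-K^2}=o(1)$ when $H\in\mathcal S$, and a state passes with probability $1-o(1)$.

By (5), $h(x)\ge1/2$ for $x\le-K^6s$, and $K^6s\le K^9\tau$. So an $H$ with an eigenvalue below $-K^9\tau$ is rejected with probability $1-o(1)$. Lemma 6 applies to all the remaining $H$.

*Step (C3).* Since $s\le K^2/r$, Lemma 3 shows that $\|\hat M-M(X)\|_2\le d^2K^{-6}$ with probability $1-o(1)$. On this event $\|\hat M\|_2\le10d^2$, so
$$\|QM(X)Q\|_\infty\le3d^2K^{-6},\qquad\operatorname{rank}(I-Q)\le25K^{12}.$$
Condition on such a $Q$. Lemma 5 then applies with $\eta=1/K$.

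*Step (C4).* The function $f$ has variation at most $V=7^K$ and type at most $\Omega=\pi K/s\le1/\tau$. Thus $z=\sqrt3\pi K$, and the second term in Lemma 5 is at most $e^{CK}$.

The matrix $H-G$ has rank at most $50K^{12}$. By interlacing, the eigenvalue counting functions of $H$ and $G$ differ by at most this amount. So for every $g$, the traces of $g(G)$ and $g(H)$ differ by at most $50K^{12}$ times the variation of $g$.

For the first term in Lemma 5, write
$$\operatorname{tr}g'(G)QXQ=f'(0)+\operatorname{tr}BX,\qquad B=f'(G)-f'(0)I-f'(0)(I-Q),$$
where now $g=f$. By (4), $|f'(0)|\le V\Omega$ and $|f'(x)-f'(0)|\le V\Omega\min\{1,|x|/\tau\}$. Hence $\|B\|_\infty\le2V\Omega$ and $\|B\|_2\le CV\Omega(\sqrt W+K^6)$. Lemmas 3 and 6 now give
$$|EU(f,Q)-\Gamma|\le e^{C_1K},\qquad\operatorname{Var}U(f,Q)\le e^{C_1K}(\Gamma_++r)^{1/2},$$
where $C_1$ does not depend on $c_1$. Take $c_1=1/(10C_1)$, so that $e^{C_1K}\le r^{1/10}$.

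If $H\in\mathcal S$, then $G\succeq0$, so both $\Gamma$ and $EU(f,Q)$ are nonpositive. Under the alternative, $\Gamma\ge\sqrt r$ by Lemma 6. In both cases Chebyshev's inequality shows that (C4) errs with probability $O(r^{-2/5})$. The total mean sample size is $\nu_0+3\nu$, which has the required order. ∎

**Proof of Theorem 1, lower bound**: It is enough to prove the following two statements, because outside its stated range each term is at most a constant times the other.

(a) $N(\delta)\ge c\sqrt k/\delta$ when $k+1\ge10^4d^2$.

(b) $N(\delta)\ge c\,dr/(\delta\log^4r)$ when $k+1\le10^4d^4$.

Statement (a) uses the construction of Paninski (2008). Pair off the cells. Let $\sigma$ take the values $(1,-1)$ or $(-1,1)$ at random, independently on each pair, and 0 on any leftover cell. Put $u=1+\sqrt{2\delta}\,\sigma$. The projection of $\sigma$ onto $\mathcal L$ has expected squared norm at most $2d^2/(k+1)$, so $\Delta\ge\delta$ with probability at least $0.99$. The uniform distribution lies in $\Theta$, and the likelihood ratio of the mixture to it has second moment
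$$E(1+2\delta\langle\sigma,\sigma'\rangle)^n\le\exp\big(4n^2\delta^2/(k+1)\big).$$
This is close to 1 when $n\le c\sqrt k/\delta$, which proves (a).

For (b), a uniformly random projection $R$ of rank $\lceil d/2\rceil$ satisfies $\operatorname{tr}RP_i\le\gamma$ with probability at most $2^d\gamma^{d/2}$, by the beta distribution. So, for a small absolute constant $\gamma$, some $R$ has $\operatorname{tr}RP_i\ge\gamma$ for all $i$. Put $\rho_0=R/\operatorname{tr}R$ and let $\mathcal W$ be its kernel. Then $u_{\rho_0}\ge\gamma$.

If $d$ is bounded, compare $\rho_0$ with $\rho_0-\sqrt{3\delta/2}\,(vv^*-\rho_0)$ for a unit vector $v\in\mathcal W$. For small $\delta_0$, the latter gives a probability vector with $\Delta\ge\delta$ whose chi-squared distance from that of $\rho_0$ is at most $3\delta/\gamma$. Hence $N(\delta)\ge c/\delta$. From now on let $r$ be large.

*The two priors.* Put
$$\ell=\lfloor c_2r\rfloor,\qquad b^2=\frac{30\delta}{p_0\ell},\qquad L=\lceil2\log r\rceil,\qquad a_*=bL^2 .$$
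Since $\delta r\le1$, the absolute constant $c_2$ can be chosen so small that $\ell\le\frac12\dim\mathcal W$, $b\ell\le\gamma/120$ and $b\ell\int|x|\,d\mu_j\le1/16$ for both measures in Lemma 7. Note that $1/b\ge c\sqrt{r/\delta}\ge cr$, so $a_*=o(1)$.

Let $v_1,\ldots,v_\ell$ be independent and uniform on the unit sphere of $\mathcal W$. Let $a_1/b,\ldots,a_\ell/b$ be independent of these and of each other, each with law $\mu_0$ or $\mu_1$. Put
$$A=\rho_0+\sum_{l=1}^\ell a_l(v_lv_l^*-\rho_0),\qquad J=\{l:a_l=-b\}.$$
The function $u_A$ can be negative in a few cells, so a correction is needed. Fix a smooth convex $\chi$ that vanishes on $[0,\gamma/10]$ and equals $x-\gamma/5$ for $x\ge3\gamma/10$. Define
$$S_l=b\sum_{j\le l}g_{v_j},\qquad e_l=\chi(S_l)-E\big(\chi(S_l)\mid v_1,\ldots,v_{l-1}\big).$$
If $\sum|a_l|>1/2$, put $u=1$. Otherwise put
$$u=u_A+\sum_{l\in J}(e_l-\operatorname{av}e_l).\tag{9}$$

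Clearly $\operatorname{av}u=1$. By (7), $e_l\ge\chi(S_l)-\chi(S_{l-1})-3b$, and also $\operatorname{av}e_l\le b$. The terms $\chi(S_l)-\chi(S_{l-1})-bg_{v_l}$ are nonpositive, and their sum over all $l$ is $\chi(S_\ell)-S_\ell\ge-\gamma/5$. So (9) satisfies
$$u\ge\gamma/2-\gamma/5-4b\ell\ge\gamma/5,\tag{10}$$
and $\theta=u/(k+1)$ is always a probability vector. The null prior uses $\mu_0$ for every $l$, and then $\theta\in\Theta$. The alternative prior uses $\mu_1$ for every $l$.

Two tail bounds are needed. Since $|a_l|\le a_*$ and $e^x\le1+2x$ on $[0,1]$, Markov's inequality gives, for any choice of the laws,
$$P\Big(\sum_l|a_l|>1/4\Big)\le e^{-1/(8a_*)}.\tag{11}$$
By (7), $Ee^{g_v(i)/6}\le2$. So $P(S_\ell(i)>\gamma/10)\le2^\ell e^{-\gamma/(60b)}\le e^{-c/b}$ for every cell. By Cauchy–Schwarz and (7), it follows that
$$E\|e_l\|^2+E\|\chi'(S_l)z_{v_l}\|^2\le Ce^{-c/b}.\tag{12}$$

*The alternative is far from the model.* Let $\Pi$ project onto the part of $\mathcal W$ orthogonal to all $v_l$ with $l\notin J$. Then $\Pi A\Pi=-b\sum_{l\in J}\Pi v_lv_l^*\Pi$. Positive semidefinite matrices have nonnegative inner products, so for every state $\rho$,
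$$\|A-\rho\|_2^2\ge\|\Pi\rho\Pi-\Pi A\Pi\|_2^2\ge b^2\sum_{l\in J}|\Pi v_l|^4 .$$
Given $J$ and $\Pi$, the summands are independent, lie in $[0,1]$ and have mean at least $1/4$. Their sum therefore exceeds $p_0\ell/5$ with probability $1-o(1)$. In that case $\|u_A-u_\rho\|\ge2\sqrt\delta$ for all $\rho\in\mathcal S$.

By (12) and $\ell/\sqrt\delta\le C/b^2$, we have $E\sum_l\|e_l\|=o(1)\sqrt\delta$. Together with (11), this shows that $\Delta(\theta)\ge\delta$ with probability $1-o(1)$ under the alternative prior.

*The two priors cannot be distinguished.* Change the laws from $\mu_0$ to $\mu_1$ one at a time, in the order $l=1,\ldots,\ell$. At step $l$, condition on all $(a_j,v_j)$ with $j\ne l$, and suppose that $\sum_{j\ne l}|a_j|\le1/4$. No later index belongs to $J$, so no later correction involves $v_l$. Thus $u=u'+\xi$, where
$$\xi=a_ly+1_{\{a_l<0\}}(e_l-\operatorname{av}e_l),\qquad y=g_{v_l}-u_{\rho_0}.$$
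Here $u'$ is fixed, and it satisfies (10) because it is the value of (9) at $a_l=0$.

Expand the likelihood ratio $\prod_{j\le n}(1+\xi(i_j)/u'(i_j))$ over subsets of the observations. Since $\operatorname{av}\xi=0$, different subsets give orthogonal terms under $u'$. So the total variation distance $\mathrm{TV}_l$ between the two conditional laws of the data satisfies
$$\mathrm{TV}_l^2\le\sum_{m=1}^n\binom nm(5/\gamma)^m\big\|E_1\xi^{\otimes m}-E_0\xi^{\otimes m}\big\|^2,\tag{13}$$
where $E_j$ averages over $v_l$ and over $a_l/b\sim\mu_j$.

The difference in (13) contains the term $(E_1a_l^m-E_0a_l^m)Ey^{\otimes m}$, which vanishes for $m\le L$. There are $2^m-1$ other terms. Each is $\mu_1\{-1\}$ times the mean of a tensor product with $q\ge1$ factors $e_l-\operatorname{av}e_l$ and $m-q$ factors $-by$.

Let $y'$ and $e_l'$ be formed from an independent copy $v'$ of $v_l$. Then $\langle y,y'\rangle=\frac d{d+1}(|v_l^*v'|^2+1/\operatorname{tr}R)$, so $[\langle y,y'\rangle]_m\le Cm/d$ by (7). This gives $\|Ey^{\otimes m}\|^2\le(Cm/d)^m$. Subtracting the average is an orthogonal projection, so each of the other terms has squared norm at most
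$$E\big[(b^2\langle y,y'\rangle)^{m-q}\langle e_l,e_l'\rangle^q\big]\le(Cb^2m/d)^m\epsilon^{1/m}.$$
This uses Hölder's inequality and Lemma 8 with $S=S_{l-1}$.

As $\binom nm\le(en/m)^m$, (13) becomes
$$\mathrm{TV}_l^2\le\sum_{m\ge1}(Cna_*^2/d)^m\big(1_{\{m>L\}}+\epsilon^{1/m}\big)\le8^{-L}+\epsilon^{1/L},$$
provided $n\le cd/a_*^2$ with $c$ small.

Now average over the conditioning variables, using (11), (12) and Jensen's inequality, and sum over $l$. The total variation distance between the two prior predictive distributions is at most
$$\ell\big(2^{-L}+Ce^{-c/(bL)}+e^{-1/(8a_*)}\big)=o(1).$$
So the two worst-case error probabilities of any check sum to at least $1-o(1)$, and no check is reliable. Since $d/a_*^2\ge c\,dr/(\delta\log^4r)$, this proves (b) and the theorem. ∎
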